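# The price of homeostasis in conformal prediction: when does a wrong model give a wider interval?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conformal prediction interval keeps its coverage guarantee under a wrong learning model. Xie and Zheng called this homeostasis and showed that, in a fixed Gaussian regression, omitting relevant covariates widens the interval with probability tending to one. We give a necessary and sufficient condition for this conclusion, for both the split and the jackknife plus procedures. The dimensions and coefficients may vary arbitrarily with the sample size, provided the residual degrees of freedom diverge. We also obtain an explicit limit for the probability. When few covariates are omitted, the critical size of the omitted signal is $n^{-1/3}$, well above the $n^{-1/2}$ that a classical test detects. In fixed dimension we extend this cube-root law to non-Gaussian data, and characterize the error distributions under which omission never shortens the limiting interval. The main tool is a central limit theorem for sums over a random orthonormal basis.

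*Keywords:* Conformal prediction; Model mis-specification; Jackknife plus; Prediction efficiency; Cube-root asymptotics

## 1. Introduction

Consider $n$ observed subjects with data $\mathcal D=\{(\mathbf x_i,y_i),\,i=1,\dots,n\}$, and a further subject whose response $y_{new}$ is to be predicted from $\mathbf x_{new}$. When the $n+1$ pairs are iid, a conformal interval has a coverage guarantee that does not depend on the learning model [4,11,16]. Xie and Zheng [18] named this property *homeostasis*, and traced it to a cancellation between the bias of the predictor and the shift of the residuals.

They also showed that the cancellation has a price. Let $L_0$ be the length of the interval under a true linear model, and $L_1$ the length when some relevant covariates are omitted. For normal covariates and errors, with dimension and coefficients fixed, Propositions 3 and 5 of [18] state that
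$$\mathbb P(L_1>L_0)\to1. \tag{1}$$
The first proposition concerns the split procedure. The second concerns the jackknife plus at the average covariate $\mathbf x_{new}=\bar{\mathbf x}$. The range of validity of (1) matters in practice, because learning models are often chosen by interval length; cf., e.g., [19].

The closest other work is that of Steinberger and Leeb [14]. They found the limit in probability of the length of a leave-one-out interval when the dimension is proportional to $n$, for general designs and errors. Applied to two models, this decides the comparison when the two limits differ. Lei et al. [11] bounded the excess population length by a multiple of the mean squared estimation error. Burnaev and Vovk [5] obtained root-$n$ limit laws for conformal endpoints in fixed dimension, and Wang [17] studied lengths under different tail allocations. The lengths produced by two nearby models, however, differ by much less than either one fluctuates, and these results do not give the sign of the difference.

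In this article we determine that sign. For centered Gaussian data we give a necessary and sufficient condition for (1), and another for its reversal, assuming only that the residual degrees of freedom diverge. We also find the limiting probability in the transition between the two. In fixed dimension we remove the normality of both covariates and errors.

The threshold arises from the balance between a quadratic drift and a square-root fluctuation, as in the cube-root asymptotics of Kim and Pollard [9]. Our treatment of sample quantiles follows Bahadur [3] and Kiefer [8]. For the dependent jackknife residuals we use a random orthonormal basis. Goldstein et al. [6] proved a law of large numbers for such a basis using the spherical Radon transform; see also [10]. We combine their spectral idea with a martingale decomposition to obtain a central limit theorem.

Section 2 describes the two procedures and introduces two variance functions. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

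## 2. Conformal prediction and interval length

### 2.1. Two conformal procedures

Fix $\alpha\in(0,1)$ and put $\alpha_-=\alpha/2$, $\alpha_+=1-\alpha/2$ and $\zeta=\Phi^{-1}(\alpha_+)$. Here $\Phi$ and $\phi$ are the standard normal distribution function and density. Each procedure produces values $V_1,\dots,V_m$, and the endpoints of its interval are their order statistics of ranks $m\alpha_\pm+O(1)$. The rounding convention plays no role. All fits are by least squares, and $\nu$ denotes the size of the training set.

**Split conformal prediction** (cf. [11,18]). Compute $\hat\beta$ from the last $\nu=n-m$ observations, and set
$$V_i=\mathbf x_{new}^T\hat\beta+(y_i-\mathbf x_i^T\hat\beta),\qquad i=1,\dots,m.$$
Unless stated otherwise, $m/n$ stays bounded away from 0 and 1.

**Jackknife plus conformal prediction** (cf. [4,18]). Here $m=\nu=n$, and $V_i$ is the $i$th leave-one-out prediction plus the $i$th deleted residual. In terms of the full fit,
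$$V_i=\mathbf x_{new}^T\hat\beta+\frac{1-h_{i,new}}{1-h_{ii}}\,(y_i-\mathbf x_i^T\hat\beta), \tag{2}$$
where $h_{il}=\mathbf x_i^T(\mathbf X^T\mathbf X)^{-1}\mathbf x_l$ and $\mathbf X$ is the design matrix.

### 2.2. Two lengths computed from the same data

A toy example shows which scale to expect.

**Example 1.** Let $(\eta_0,\eta_1)$ be standard normal variables with correlation $\cos\theta$. Draw $m$ independent copies and compute the inter-quantile range of each coordinate. For small $\theta$, a fraction of order $\theta$ of the pairs straddle a given endpoint. This suggests that the two ranges differ by order $(\theta/m)^{1/2}$, whereas the two sample standard deviations differ only by order $\theta/\sqrt m$. Lemma 3 in the Appendix confirms this, with the variance function $v_S$ below.

For $0<\theta<\pi$, define
$$v_S(\theta)=\frac{\mathbb P(|\eta_0|\le\zeta<|\eta_1|)}{2\zeta^2\phi(\zeta)^2},\qquad v_J(\theta)=v_S(\theta)-\sin^2\theta. \tag{3}$$
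Expanding the square shows that
$$4\zeta^2\phi(\zeta)^2v_J(\theta)=\mathbb E\big[\mathbf 1(|\eta_1|>\zeta)-\mathbf 1(|\eta_0|>\zeta)-\zeta\phi(\zeta)(\eta_1^2-\eta_0^2)\big]^2. \tag{4}$$
Thus both functions are continuous and positive. By (A.5) below,
$$v_S(\theta)\sim v_J(\theta)\sim\theta\,e^{\zeta^2/2}/\zeta^2\qquad\text{as }\theta\to0. \tag{5}$$

## 3. Model-based prediction and the price of homeostasis

Suppose the data follow the true model
$$y_i=\mathbf x_i^T\beta+\epsilon_i=\mathbf z_i^T\beta_1+\mathbf w_i^T\beta_2+\epsilon_i, \tag{6}$$
with iid errors independent of the covariates. Here $\mathbf x_i$ has $p$ coordinates, and $\mathbf z_i$ consists of the first $q<p$ of them. The wrong learning model regresses $y$ on $\mathbf z$ alone. Write
$$d=p-q,\qquad k=k_0=\nu-p,\qquad k_1=\nu-q.$$
We first work under the following assumption.

**(A1)** The covariates are iid $N(0,\Sigma)$ with $\Sigma$ invertible, and $\epsilon_i\sim N(0,\sigma^2)$. The quantities $p,q,\Sigma,\beta,\sigma$ may depend on $n$ in any way such that $k\to\infty$.

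The size of the omitted signal is $\tau$, where $\tau^2=\beta_2^T\operatorname{var}(\mathbf w\mid\mathbf z)\beta_2/\sigma^2$. Put
$$\lambda=d+k_1\tau^2,\qquad \theta_n=\arctan\sqrt{\lambda/k},$$
$$\mu_n=\frac12\log\frac{(1+\tau^2)k}{k_1},\qquad T_n=\frac{\mu_n}{(\theta_n/n+\theta_n^2/k)^{1/2}}. \tag{7}$$
The number $\mu_n$ weighs the omitted signal against the cost of estimating $d$ more coefficients. The angle $\theta_n$ is the typical angle between the residuals of the two models.

### 3.1. Split conformal procedure

**Proposition 1.** *Assume (A1). For the split procedure, let*
$$s_n^2=\frac{v_S(\theta_n)}m+\frac d{2kk_1}+\frac{q\sin^2\theta_n}{\nu k_1}.$$

*(i) $\mathbb P(L_1>L_0)\to1$ if and only if $T_n\to+\infty$, and $\mathbb P(L_1>L_0)\to0$ if and only if $T_n\to-\infty$.*

*(ii) If $\lambda+k^3/n^2\to\infty$, then $\mathbb P(L_1>L_0)=\Phi(\mu_n/s_n)+o(1)$.*

*(iii) If $\lambda\to\infty$, then $\{\log(L_1/L_0)-\mu_n\}/s_n$ converges in law to $N(0,1)$.*

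Part (i) gives the exact range of validity of (1). The condition in (ii) holds automatically when $k/n^{2/3}\to\infty$.

### 3.2. Jackknife plus conformal procedure

The values (2) are dependent, and their leverage factors are far from one when $p$ is large. The criterion is nevertheless the same, with $\nu=n$.

**Proposition 2.** *Assume (A1), and let $\mathbf x_{new}$ be either an independent $N(0,\Sigma)$ vector or the average $\bar{\mathbf x}$. For the jackknife plus procedure, statements (i)–(iii) of Proposition 1 hold with*
$$s_n^2=\frac{v_J(\theta_n)}n+\frac d{2kk_1}+\frac{\tau^2}{(1+\tau^2)k_1}.$$

The criterion simplifies when the true model is not nearly saturated.

**Corollary 1.** *In the setting of either proposition, suppose $\limsup p/\nu<1$. Then $\mathbb P(L_1>L_0)$ tends to 1, respectively 0, if and only if*
$$\frac{\tau^2-d/k}{n^{-2/3}+d^{1/4}n^{-3/4}} \tag{8}$$
*tends to $+\infty$, respectively $-\infty$. If also $d=o(n^{1/3})$, then*
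$$\mathbb P(L_1>L_0)=\Phi\Big(\tfrac12\zeta e^{-\zeta^2/4}\sqrt{m\tau^3}\Big)+o(1). \tag{9}$$

In particular, take $d$ fixed and $n^{-1/2}\ll\tau\ll n^{-1/3}$. The $F$-test then rejects the wrong model with probability tending to one, yet that model gives the wider interval only half of the time. Table 1 lists some special cases.

**Table 1.** Limits of $\mathbb P(L_1>L_0)$ for both procedures when $\limsup p/\nu<1$.

| Number of omitted covariates | Omitted signal | Limit |
|---|---|---|
| $d\ll n^{1/3}$ | $\tau\gg n^{-1/3}$ | 1 |
| $d\ll n^{1/3}$ | $\tau\ll n^{-1/3}$ | 1/2 |
| $d\gg n^{1/3}$ | $\tau^2-d/k\gg d^{1/4}n^{-3/4}$ | 1 |
| $d\gg n^{1/3}$ | $d/k-\tau^2\gg d^{1/4}n^{-3/4}$ | 0 |

### 3.3. Non-Gaussian covariates and errors

We now replace (A1) by the following assumption.

**(A2)** The dimensions and the laws of $\mathbf x$ and $\epsilon$ are fixed. The matrix $\mathbb E\mathbf x\mathbf x^T$ is invertible and $\mathbb E|\mathbf x|^8<\infty$. The error has mean zero, finite variance and distribution function $F$. Its density $f$ has a bounded continuous derivative, and $\{f>0\}$ is a half-line or $\mathbb R$.

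Let $a=F^{-1}(\alpha_-)$ and $b=F^{-1}(\alpha_+)$. Write $\beta_2=t_n\beta_2^*$ with $\beta_2^*$ fixed. Let $B$ be $\mathbf w^T\beta_2^*$ minus its population least squares projection on $\mathbf z$, and assume $\operatorname{var}(B)>0$. The next two propositions apply to both procedures, with $\mathbf x_{new}$ an independent copy of $\mathbf x$ or equal to $\bar{\mathbf x}$.

**Proposition 3.** *Assume (A2), $t_n\to0$ and $\sqrt n\,t_n\to\infty$. Put*
$$\kappa=\frac{\operatorname{var}(B)\,\{f'(a)/f(a)-f'(b)/f(b)\}}{2\big[\mathbb E|B-\mathbb EB|\,\{1/f(a)+1/f(b)\}\big]^{1/2}}.$$
*If $\kappa\ne0$, or if $mt_n^3$ is bounded, then $\mathbb P(L_1>L_0)=\Phi\big(\kappa\sqrt{mt_n^3}\big)+o(1)$.*

So the cube-root scale does not depend on normality. For an omitted signal of fixed size, the relevant function is
$$\Psi(t)=\frac{F(a+t)-F(a)}{f(a)}-\frac{F(b+t)-F(b)}{f(b)}.$$

**Proposition 4.** *Assume (A2) and $t_n=1$. For the split procedure, require only $m,n-m\to\infty$. Then $L_1-L_0$ converges in probability to a constant.*

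*(i) This constant is nonnegative for all covariate laws and coefficients if and only if $\Psi\ge0$ on $\mathbb R$.*

*(ii) If $\Psi(t)>0$ for all $t\ne0$, then (1) holds for all covariate laws and coefficients with $\operatorname{var}(B)>0$.*

*(iii) If $\Psi(t)<0$ for some $t$, there is a model with an intercept and one omitted binary covariate for which $\mathbb P(L_1<L_0)\to1$.*

**Remark.** We have $\Psi'(t)=f(a+t)/f(a)-f(b+t)/f(b)$. Hence (ii) applies if $f$ is strictly log-concave on $\mathbb R$, or symmetric and strictly decreasing on $(0,\infty)$. The normal case gives Propositions 3 and 5 of [18]. That adding an independent variable cannot shorten the interval in these two classes goes back to Lewis and Thompson [12] and Anderson [1]. Steinberger and Leeb [14, Remark 2.3] used log-concavity in this way, and noted that monotonicity of the length can fail for two-point errors. Proposition 4 adds the exact condition at a given level $\alpha$.

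## 4. Numerical examples

The numbers below evaluate the limiting formulas at $\alpha=0.05$. They are not simulation results.

**Example 2** *(Normal errors).* The constant in (9) is 0.375. With one omitted covariate, the limiting probability for the jackknife plus reaches 0.95 at $n\tau^3\approx19$. The 5% $F$-test reaches power 0.95 at $n\tau^2\approx13$. For $\tau=0.1$, these sample sizes are about 19,000 and 1,300.

In the other direction, let $\tau=0$, $p=o(n)$ and $d\sim cn^{1/3}$. By Proposition 2, dropping the $d$ useless covariates shortens the interval with limiting probability $\Phi(0.375\,c^{3/4})$.

**Example 3** *(Lognormal errors).* Let $\epsilon$ be a centered standard lognormal variable. Then
$$\phi(\zeta)\lim_{t\to\infty}\Psi(t)=0.975\,e^{-\zeta}-0.025\,e^{\zeta}\approx-0.040.$$
By Proposition 4(iii), omitting a suitable binary covariate makes the 95% interval strictly shorter in the limit. Thus (1) can be reversed in fixed dimension, even with smooth unimodal errors.

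## 5. Conclusion

Homeostasis protects the coverage of a conformal interval, but length is an insensitive guide to whether the model is right. For centered Gaussian data, the single quantity $T_n$ decides whether a wrong model reliably pays a price. With few omitted covariates, this requires a signal larger than $n^{-1/3}$. With many omitted covariates, or with strongly skewed errors, the wrong model can give the shorter interval.

Our results in growing dimension use Gaussian rotation invariance. We have not treated non-Gaussian data in growing dimension, or bounded $k$.

## Appendix A. Proofs

The letters $c,C$ denote positive constants that do not depend on $n$. We pass to subsequences freely, since a limit holds if every subsequence has a further subsequence along which it holds.

### A.1. Sums over a random orthonormal basis

Let $o_1,\dots,o_m$ be either iid random elements (*the iid case*) or the rows of a Haar distributed orthogonal $m\times m$ matrix (*the Haar case*). For a function $g$, which may depend on $m$, let $\mathbb Eg$ and $\|g\|_r$ be the mean and the $L^r$ norm of $g(o_1)$. Put
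$$S(g)=\sum_{i=1}^m\{g(o_i)-\mathbb Eg\}.$$

In the Haar case, let $\Pi$ be the $L^2$ projection on the spherical harmonics of degree two, that is, on the functions $o^T\mathbf Ao$ with $\operatorname{tr}\mathbf A=0$. In the iid case let $\Pi=0$. Set $g^\circ=g-\mathbb Eg-\Pi g$. Since $\sum_io_i^T\mathbf Ao_i=\operatorname{tr}\mathbf A$ in the Haar case, we always have $S(g)=S(g^\circ)$.

A centered Gaussian quadratic form has kurtosis at most 15. The same bound holds for $\Pi g$, because the length of a standard Gaussian vector is independent of its direction. Applying Hölder's inequality to $\|\Pi g\|_2^2=\mathbb E(g\,\Pi g)$, we get
$$\|\Pi g\|_4\le2\|\Pi g\|_2\le4\|g\|_{4/3}. \tag{A.1}$$

**Lemma 1.** *The following hold in both cases.*

*(a) $\mathbb ES(g)^2\le Cm\|g\|_2^2$.*

*(b) If $\|g^\circ\|_2^2\to v$ and $\mathbb Eg^4=o(m)$, then $S(g)/\sqrt m\to N(0,v)$ in law.*

*(c) Let $U(o_1)$ be uniform on $(0,1)$, and let $J\subset(0,1)$ be a nonrandom interval of length $K/\sqrt m$, with $K$ fixed. For every $\varepsilon>0$, with $I$ ranging over intervals,*
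$$\lim_{\delta\to0}\limsup_{m\to\infty}\mathbb P\Big(\sup_{I\subset J,\ |I|\le\delta/\sqrt m}|S(\mathbf 1(U\in I))|>\varepsilon m^{1/4}\Big)=0.$$

*Proof.* Let $c_i(g)=\mathbb E\{g(o_i)\mid o_1,\dots,o_{i-1}\}-\mathbb Eg$. Write $S=S'+S''$ with $S''(g)=\sum_ic_i(g)$, so that $S'(g)$ is a sum of martingale differences. We claim that, with $r=m-i+1$,
$$\mathbb Ec_i(g)^2\le\frac{\|\Pi g\|_2^2}r+\frac{14\|g\|_2^2}{r^2},$$
$$\{\mathbb ES''(g)^2\}^{1/2}\le2\sqrt m\,\|\Pi g\|_2+C\|g\|_2\log m. \tag{A.2}$$
The second bound follows from the first by Minkowski's inequality. In the iid case $c_i=0$.

In the Haar case, given its predecessors, $o_i$ is uniform on the unit sphere of an $r$-dimensional subspace. Take two conditionally independent copies of $o_i$. Their joint law is rotation invariant, and their inner product $t$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^r$. Let $g_\ell$ be the harmonic component of $g$ of degree $\ell$. The Funk–Hecke formula and Laplace's integral [2, Chapter 2] give
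$$\mathbb Ec_i(g)^2=\sum_{\ell\ge1}\|g_\ell\|_2^2\,\mathbb EP_\ell(t),\qquad P_\ell(t)=\mathbb E_s\big(t+\mathrm i s\sqrt{1-t^2}\big)^\ell,$$
where $s$ is a coordinate of a uniform unit vector in $\mathbb R^{m-1}$.

The odd terms vanish by symmetry, and $\mathbb EP_2(t)\le\mathbb Et^2=1/r$. For $\ell\ge4$ we use $t^2+s^2(1-t^2)\le\min(1,t^2+s^2)$ to obtain
$$\mathbb E|P_\ell(t)|\le2\mathbb Et^4+2\mathbb Es^4\le14/r^2.$$
This proves (A.2). Since $\mathbb ES'(g)^2\le m\|g\|_2^2$, part (a) follows.

For (b), (A.1) gives $\|g^\circ\|_4\le4\|g\|_4$, so we may assume $g=g^\circ$. Then $S''(g)=O_p(\log m)$. By (A.2), the conditional variances of the increments of $S'(g)/\sqrt m$ sum to
$$\|g\|_2^2+\frac{S''(g^2)}m-\frac1m\sum_ic_i(g)^2=v+o_p(1).$$
Their fourth moments sum to at most $16\,\mathbb Eg^4/m\to0$. These two facts imply the normal limit by the martingale central limit theorem [7, Corollary 3.1].

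For (c), let $g=\mathbf 1(U\in I)$ with $|I|\ge1/m$. Rosenthal's inequality [7, Theorem 2.12] bounds the fourth moment of a martingale by a constant times the mean square of its total conditional variance plus the sum of the fourth moments of its increments. Hence
$$\mathbb ES'(g)^4\le C\,\mathbb E\{m|I|+S''(g)\}^2+Cm|I|\le C(m|I|)^2.$$
Also, (A.1) and (A.2) give $\mathbb ES''(g)^2\le C(m|I|^{3/2}+|I|\log^2m)$.

Divide $J$ into $2^l$ equal cells, for each $l$ up to the level at which the cell length lies in $[1/m,2/m)$. By the last two bounds, the expected maximum of $|S|$ over the cells of level $l$ is at most
$$C_K\big(2^{-l/4}m^{1/4}+m^{-1/4}\log m\big).$$
An interval of length at most $2^{-l_0}|J|$ is a disjoint union of at most two cells from each level $l\ge l_0$ and at most two pieces of finest cells. On such a piece, $|S|$ exceeds its value on the whole cell by at most 2. The expected supremum is therefore at most $C_K(2^{-l_0/4}m^{1/4}+1)$, which proves (c). ∎

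### A.2. Paired order statistics

Let $U_0,U_1$ be functions such that each $U_j(o_1)$ is uniform on $(0,1)$. Let $U_j^\pm$ be the order statistics of $U_j(o_1),\dots,U_j(o_m)$ of ranks $m\alpha_\pm+O(1)$. Put
$$S_j(t)=S(\mathbf 1(U_j\le t)),\qquad D_t=\mathbf 1(U_0\le t)-\mathbf 1(U_1\le t).$$

**Lemma 2.** *(a) $U_j^\pm=\alpha_\pm-S_j(\alpha_\pm)/m+O_p(m^{-3/4})$.*

*(b) Let $\theta\to0$ with $\theta\ge c/\sqrt m$. Suppose that, for all sequences $t_\pm=\alpha_\pm+O(m^{-1/2})$,*
$$\mathbb ED_{t_\pm}^2/\theta\to c_*>0,\qquad \mathbb E(D_{t_-}D_{t_+})/\theta\to0.$$
*Then the two variables $\sqrt{m/\theta}\,(U_1^\pm-U_0^\pm)$ converge jointly to independent $N(0,c_*)$ variables.*

*Proof.* Lemma 1(a) and Chebyshev's inequality give $U_j^\pm-\alpha_\pm=O_p(m^{-1/2})$. By Lemma 1(c), the number of ties at $U_j^\pm$ is $o_p(m^{1/4})$. Counting the observations up to $U_j^\pm$ therefore gives
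$$m(U_j^\pm-\alpha_\pm)=-S_j(U_j^\pm)+o_p(m^{1/4}). \tag{A.3}$$
Lemma 1(c) also gives $S_j(U_j^\pm)-S_j(\alpha_\pm)=O_p(m^{1/4})$, and (a) follows.

For (b), let $W_\pm=-S_0(\alpha_\pm)/\sqrt m$. Since $S(D_{\alpha_\pm})=o_p(\sqrt m)$, part (a) yields $\sqrt m(U_j^\pm-\alpha_\pm)=W_\pm+o_p(1)$ for both $j$. Round $W_\pm$ down to the grid $\delta(\mathbb Z+\frac12)$, call the result $W_\pm^\delta$, and put $\hat t_\pm=\alpha_\pm+W_\pm^\delta/\sqrt m$. By (A.3), Lemma 1(c) and $m^{1/4}=O(\sqrt{m\theta})$, the quantity
$$\{m(U_1^\pm-U_0^\pm)-S(D_{\hat t_\pm})\}/\sqrt{m\theta}$$
tends to zero in probability as $m\to\infty$ and then $\delta\to0$.

Now fix grid values $w_\pm$ and let $t_\pm=\alpha_\pm+w_\pm/\sqrt m$. The functions $D_{t_\pm}/\sqrt\theta$ have mean zero and fourth moment $O(1/\theta)=o(m)$. Their $L^{4/3}$ norms tend to zero. So do their projections under $\Pi$, by (A.1), and their inner products with indicator functions.

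Apply Lemma 1(b) to linear combinations of these two functions and the indicators $\mathbf 1(U_0\le\alpha_\pm)$. Along a subsequence, $(W_-,W_+)$ has a centered normal limit, and jointly the variables $S(D_{t_\pm})/\sqrt{m\theta}$ tend to two $N(0,c_*)$ variables independent of that limit and of each other. The limits of $W_\pm$ have no atoms on the grid. Summing over grid cells, of which finitely many suffice by tightness, shows that $S(D_{\hat t_\pm})/\sqrt{m\theta}$ has the asserted limit for every $\delta$. ∎

We apply this to two pairs of functions $(A_0,A_1)$. In both, $m\asymp n$, $k\to\infty$, $k_1=k+d\le n$, and $\theta$ is nonrandom with $c\sqrt{d/k_1}\le\theta\le2$.

*Case S.* The $o_i$ are iid, and $(A_0,A_1)$ is a standard normal pair with correlation $\cos\theta$. Let $v=v_S$.

*Case J.* We are in the Haar case with $m=n$. Let $\mathbf M_0,\mathbf M_1$ be orthogonal projections of ranks $k_0,k_1$ with nested ranges. Let $\mathbf u_j$ be a unit vector in the range of $\mathbf M_j$, the angle between $\mathbf u_0$ and $\mathbf u_1$ being $\theta$. Let $\mathbf h_j$ lie in the kernel of $\mathbf M_j$, with
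$$|\mathbf h_j|^2\le Cn/k,\qquad|\mathbf h_0-\mathbf h_1|^2\le Cnd/k^2.$$
Let $v=v_J$ and
$$Q_j=\frac n{k_j}\,o^T\mathbf M_jo,\qquad A_j(o)=\frac{1-\mathbf h_j^To}{Q_j}\,\sqrt n\,\mathbf u_j^To.$$

In either case, let $\Lambda_j$ be the distance between the two relevant order statistics of $A_j(o_1),\dots,A_j(o_m)$.

**Lemma 3.** *There are variables $Z_n\to N(0,1)$ in law such that*
$$\log(\Lambda_1/\Lambda_0)=\{v(\theta)/m\}^{1/2}Z_n+o_p\big((\theta/n+\theta^2/k)^{1/2}\big).$$

*Proof.* We may assume that $\theta$ converges. Note that $\theta\to0$ forces $d/k\to0$.

*Step 1: the marginal laws.* Let $G_j$ be the distribution function of $A_j$. In Case S it is $\Phi$.

In Case J, $Q_j$ is a scaled beta variable with mean 1 and variance $\frac{2n}{n+2}(\frac1{k_j}-\frac1n)$. Its product with an independent $\chi_n^2/n$ has the law of $\chi^2_{k_j}/k_j$. By Jensen's inequality, for each fixed $r$ and all large $k$,
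$$\|Q_j-1\|_r=O(k_j^{-1/2}),\qquad\|Q_j^{-1}\|_r=O(1).$$
Also $\|\mathbf h^To\|_r\le C_r|\mathbf h|/\sqrt n$ for any vector $\mathbf h$.

Factor $A_j=\xi\Omega$, where
$$\xi=\sqrt{k_j}\,\mathbf u_j^To/|\mathbf M_jo|,\qquad\Omega=(1-\mathbf h_j^To)Q_j^{-1/2}.$$
The two factors are independent. The density of $\xi$ is proportional to $(1-x^2/k_j)_+^{(k_j-3)/2}$, and $\Omega\ne0$ almost surely, so $G_j$ is continuous. Since $\mathbb E(\mathbf h_j^To\mid Q_j)=0$, we have, up to errors $O(k^{-3/2})$,
$$\mathbb E(\Omega-1)=\tfrac38\operatorname{var}Q_j,\qquad\mathbb E(\Omega-1)^2=\tfrac14\operatorname{var}Q_j+|\mathbf h_j|^2/n.$$
Moreover $\mathbb E|\Omega-1|^3=O(k^{-3/2})$.

Expand the density of $\xi$ in powers of $1/k_j$, and expand $\mathbb P(\xi\le x/\Omega\mid\Omega)$ to second order in $\Omega-1$ on the event $|\Omega-1|\le1/2$. This gives, locally uniformly in $x$,
$$G_j(x)=\Phi(x)+\frac{\gamma_1(x)}{k_j}+\gamma_2(x)\operatorname{var}Q_j+\gamma_3(x)\frac{|\mathbf h_j|^2}n+O(k^{-3/2}), \tag{A.4}$$
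where $\gamma_1,\gamma_2,\gamma_3$ are fixed continuous functions. The correction to $\Phi$ is $O(1/k)$. If $d/k\to0$, the corrections for $j=0$ and $j=1$ differ by $o(1/k)$.

Put $U_j=G_j(A_j)$. By Lemma 2(a), the order statistics of $A_j$ tend to $\pm\zeta$, so $\Lambda_j\to2\zeta$ in probability. Inverting (A.4) at these order statistics gives
$$\Lambda_1-\Lambda_0=R/\phi(\zeta)+O_p(1/m)+\rho_n,\qquad R=(U_1^+-U_0^+)-(U_1^--U_0^-).$$
Here $\rho_n=O_p(1/k)$, and $\rho_n=o_p(1/k)$ if $\theta\to0$. In both situations $\rho_n=o_p(\theta/\sqrt k)$. It remains to prove that
$$Z_n=\frac{\sqrt m\,R}{2\zeta\phi(\zeta)\sqrt{v(\theta)}}\to N(0,1).$$

*Step 2: $\theta$ has a positive limit.* By Lemma 2(a), $R=S(g)/m+O_p(m^{-3/4})$ with $g=D_{\alpha_+}-D_{\alpha_-}$. In Case S, $\|g\|_2^2=4\zeta^2\phi(\zeta)^2v_S(\theta)$.

In Case J, put $\eta_j=\sqrt n\,\mathbf u_j^To$. This pair converges, with all moments, to the normal pair of Example 1. The function $g$ is within $o(1)$ in $L^2$ of $\mathbf 1(|\eta_1|>\zeta)-\mathbf 1(|\eta_0|>\zeta)$. By invariance under rotations fixing $\mathbf u_j$, the projection $\Pi\mathbf 1(|\eta_j|>\zeta)$ is a multiple of $\eta_j^2-1$, and its coefficient tends to $\zeta\phi(\zeta)$. By (4), $\|g^\circ\|_2^2=4\zeta^2\phi(\zeta)^2v_J(\theta)+o(1)$. Lemma 1(b) now applies in both cases.

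*Step 3: $\theta\to0$.* In Case S put $A_0'=A_0$. In Case J put
$$A_0'=(1-\mathbf h_1^To)\,Q_1^{-1}\sqrt n\,\mathbf u_0^To.$$
We have $Q_1-Q_0=(d/k_1)(Q'-Q_0)$, where $Q'=n\,o^T(\mathbf M_1-\mathbf M_0)o/d$ satisfies $\|Q'-1\|_r=O(d^{-1/2})$. Thus $Q_1-Q_0$ and $(\mathbf h_1-\mathbf h_0)^To$ are both $O(\sqrt d/k)$ in every $L^r$. Hölder's inequality gives $\|A_0-A_0'\|_4=O(\theta/\sqrt k)$, and so
$$\mathbb P(|A_0-A_0'|>\theta k^{-1/4})=O(1/k).$$

Let $t\to\alpha_\pm$, and let $x$ be a $t$-quantile of $G_1$. By (A.4), the $t$-quantiles of $G_0$ are $x+O(1/k)$. The events $\{U_0\le t\}$ and $\{A_0'\le x\}$ therefore differ by probability $O(\theta k^{-1/4}+1/k)=o(\theta)$.

The factor $(1-\mathbf h_1^To)/Q_1$ is invariant under rotations in the plane of $\mathbf u_0$ and $\mathbf u_1$. Hence, in both cases,
$$(A_0',A_1)=\big(\varrho\cos\omega,\ \varrho\cos(\omega-\theta)\big),$$
with $\omega$ uniform on the circle and independent of $\varrho\ge0$. Moreover $\varrho^2\to\chi_2^2$ in law, and $\mathbb E\varrho^2=O(1)$. Comparing an arc with its rotation by $\theta$ gives
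$$\mathbb E|\mathbf 1(A_0'\le x)-\mathbf 1(A_1\le x)|=\frac1\pi\,\mathbb E\min\Big\{\theta,\ 2\arccos\Big(\frac{|x|}\varrho\wedge1\Big)\Big\}\sim\frac\theta\pi e^{-\zeta^2/2}. \tag{A.5}$$
The pair can straddle both endpoints only if $\varrho\theta\ge\zeta$, an event of probability $O(\theta^2)$. In Case S these two facts prove (5). In both cases they verify the hypotheses of Lemma 2(b) with $c_*=e^{-\zeta^2/2}/\pi$. Hence $\sqrt{m/\theta}\,R\to N(0,2c_*)$, which by (5) is the required limit. ∎

### A.3. Proofs of Propositions 1 and 2

We have $\sin^2\theta_n\ge d/k_1$, $\theta_n^2\asymp\min(1,\lambda/k)$ and
$$\frac{\sin^2\theta_n}k=\frac d{kk_1}+\frac{\tau^2}{(1+\tau^2)k_1}.$$
The last term is at most $\sin^2\theta_n/k_1=\sin^2\theta_n\{q/(\nu k_1)+1/\nu\}$. Since $v(\theta_n)\asymp\theta_n$, it follows for both procedures that
$$s_n^2\asymp\theta_n/n+\theta_n^2/k. \tag{A.6}$$
In particular $ks_n\ge c$, and $ks_n\to\infty$ exactly when $\lambda+k^3/n^2\to\infty$.

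For each procedure we shall write
$$\log(L_1/L_0)=H+\log(\Lambda_1/\Lambda_0).$$
Here $\Lambda_0,\Lambda_1$ are as in Lemma 3, conditionally on variables that determine $H$ and a random angle $\theta$. We shall verify two properties.

**(P1)** If $\lambda\to\infty$, then $\theta/\theta_n\to1$ in probability. Also $(H-\mu_n)/s_n$ is asymptotically centered normal with variance $1-v(\theta_n)/(ms_n^2)$, along subsequences where this number converges.

**(P2)** If $\lambda$ is bounded, then $\theta/\theta_n$, $\theta_n/\theta$ and $kH$ are $O_p(1)$. If $k^3/n^2$ is also bounded, every limit law of $kH$ gives positive mass to both $(0,\infty)$ and $(-\infty,0)$.

*The jackknife plus.* First let $\mathbf x_{new}$ be an independent $N(0,\Sigma)$ vector, or zero. Write $\mathbf X=(\mathbf Z,\mathbf W)$. Let $\mathbf M_j$ be the residual projections of the two models, and put $\mathbf e_j=\mathbf M_j\mathbf Y$, $\mathbf u_j=\mathbf e_j/|\mathbf e_j|$ and
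$$\mathbf h_0=\mathbf X(\mathbf X^T\mathbf X)^{-1}\mathbf x_{new},\qquad\mathbf h_1=\mathbf Z(\mathbf Z^T\mathbf Z)^{-1}\mathbf z_{new}.$$
Since $\mathbf Z^T\mathbf h_0=\mathbf z_{new}$, the vector $\mathbf h_1$ is the projection of $\mathbf h_0$ on the columns of $\mathbf Z$. For random $\mathbf x_{new}$, the mean of an inverse Wishart matrix gives
$$\mathbb E|\mathbf h_j|^2=\frac{n-k_j}{k_j-1},\qquad\mathbb E|\mathbf h_0-\mathbf h_1|^2=\frac{(n-1)d}{(k-1)(k_1-1)}.$$
The bounds of Case J thus hold with arbitrarily high probability when $C$ is large.

Replace $(\mathbf X,\mathbf Y)$ by $(\mathbf O\mathbf X,\mathbf O\mathbf Y)$, where $\mathbf O$ is an independent Haar matrix with rows $o_i$. This does not change the law of the data. The second term of (2) becomes $\sqrt n\,|\mathbf e_j|A_j(o_i)/k_j$. Conditionally on the unrotated data we are in Case J, with $\cos\theta=|\mathbf e_0|/|\mathbf e_1|$ and
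$$H=\tfrac12\log(1+\tan^2\theta)-\log(k_1/k).$$

The usual decomposition of sums of squares, together with $|\mathbf M_1\mathbf W\beta_2|^2\sim\sigma^2\tau^2\chi^2_{k_1}$, gives
$$\tan^2\theta\overset{d}{=}N/\chi_k^2,\qquad N=(\tau\chi_{k_1}+\eta)^2+\chi^2_{d-1}.$$
Here $\eta\sim N(0,1)$ and all the variables are independent. We have $\mathbb EN=\lambda$ and $\operatorname{var}N=2k_1\tau^4+4k_1\tau^2+2d$.

Let $\lambda\to\infty$. Then $\operatorname{var}N=o(\lambda^2)$. Up to a negligible error, $N-\lambda$ is the sum of the independent terms $\tau^2(\chi^2_{k_1}-k_1)$, $2\tau\sqrt{k_1}\,\eta$ and $\chi^2_{d-1}-(d-1)$. Each is asymptotically normal or negligible. Hence $\log(\tan^2\theta/\tan^2\theta_n)$ is asymptotically normal, with variance $\operatorname{var}N/\lambda^2+2/k\to0$. The derivative of $H$ with respect to $\log\tan^2\theta$ is $\frac12\sin^2\theta$. So $H$ is asymptotically normal with center $\mu_n$ and variance
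$$\frac{\operatorname{var}N+2\lambda^2/k}{4(k+\lambda)^2}=\frac d{2kk_1}+\frac{\tau^2}{(1+\tau^2)k_1}.$$
This is (P1).

If $\lambda$ is bounded, take a subsequence on which $d$ is constant and $k\tau^2$ converges. Then $k\theta^2$ tends to a possibly noncentral $\chi_d^2$ variable $N_\infty$, and $kH\to N_\infty/2-d$. This is (P2).

Finally let $\mathbf x_{new}=\bar{\mathbf x}$, so that $h_{i,new}=n^{-1}\sum_lh_{il}$. The rows of $\mathbf X$ are independent and symmetric, and $\sum_lh_{il}^2\le1$. Hoeffding's inequality for random signs gives $\max_i|h_{i,new}|=O_p(\sqrt{\log n}/n)$, and likewise in the wrong model. Each $\log L_j$ therefore differs from its value at $\mathbf x_{new}=0$ by $O_p(\sqrt{\log n}/n)$. This is $o_p(s_n)$, because $s_n\ge cn^{-3/4}$.

*The split procedure.* After rescaling $y$ and making a block triangular change of covariates, which preserves both fits, we may take $\Sigma=\mathbf I$, $\sigma=1$ and $|\beta_2|=\tau$. Using the training data, define
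$$\Delta=\hat\beta_2-\beta_2,\qquad\mathbf c_0=(1,-\Delta^T)^T,\qquad\mathbf c_1=(1,\beta_2^T)^T,$$
$$\mathbf K=(\mathbf Z^T\mathbf Z)^{-1}\mathbf Z^T(\boldsymbol\epsilon,\mathbf W).$$
A calibration residual in model $j$ equals $(\epsilon_i,\mathbf w_i^T)\mathbf c_j-\mathbf z_i^T\mathbf K\mathbf c_j$. Given the training data, the two residuals are therefore normal with covariances $\mathbf c_j^T(\mathbf I+\mathbf K^T\mathbf K)\mathbf c_{j'}$. We are in Case S, with $\cos\theta$ their correlation and $H$ the logarithm of the ratio of their standard deviations.

Given $\mathbf Z$, the vector $\Delta$ depends only on the part of $(\boldsymbol\epsilon,\mathbf W)$ orthogonal to $\mathbf Z$, and its law does not depend on $\mathbf Z$. So $\Delta$ is independent of $\mathbf K$. It is spherically symmetric, with $|\Delta|^2\sim\chi^2_d/\chi^2_{k+1}$.

The restriction of the form $\mathbf I+\mathbf K^T\mathbf K$ to the plane of $\mathbf c_0,\mathbf c_1$, in any orthonormal basis determined by $\Delta$, has the law of
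$$\Gamma=\mathbf I_2+\mathbf N^T(\mathbf Z^T\mathbf Z)^{-1}\mathbf N,$$
independently of $\Delta$. Here $\mathbf N$ is an independent $q\times2$ standard normal matrix. For $q\ge2$, the second term has the law of $\mathbf S_1^{1/2}\mathbf S_2^{-1}\mathbf S_1^{1/2}$, where $\mathbf S_1,\mathbf S_2$ are independent standard $2\times2$ Wishart matrices with $q$ and $k_1+2$ degrees of freedom [13, Theorem 3.2.11]. Expanding these about their means gives, when $q\to\infty$,
$$\Gamma=\frac\nu{k_1}\Big\{\mathbf I_2+\Big(\frac q{\nu k_1}\Big)^{1/2}\Xi\Big\},\qquad\Xi=O_p(1),$$
where the diagonal entries of $\Xi$ tend to independent $N(0,2)$ variables. For bounded $q$ the display still holds, since then $\Gamma=\mathbf I_2+O_p(q/\nu)$.

Let $\theta'$ be the Euclidean angle between $\mathbf c_0$ and $\mathbf c_1$. The display shows that $\theta/\theta'\to1$ in probability. The difference of the projections on $\mathbf c_1$ and $\mathbf c_0$ has eigenvalues $\pm\sin\theta'$. In its eigenbasis,
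$$H=\frac12\log\frac{1+\tau^2}{1+|\Delta|^2}+\{1+o_p(1)\}\Big(\frac q{\nu k_1}\Big)^{1/2}\sin\theta'\ \frac{\Xi_{11}-\Xi_{22}}2. \tag{A.7}$$
Furthermore,
$$\sin^2\theta'=\frac{\tau^2+(1+\tau^2)|\Delta|^2+2\Delta^T\beta_2-(\Delta^T\beta_2)^2}{(1+\tau^2)(1+|\Delta|^2)},$$
where $\Delta^T\beta_2=O_p(\tau/\sqrt k)$ and $|\Delta|^2=d/k+O_p(\sqrt d/k+d/k^{3/2})$. Also $\cos\theta'\ge-o_p(1)$.

Let $\lambda\to\infty$. Since $\lambda/k=\tau^2+(1+\tau^2)d/k$, these estimates give $\theta'/\theta_n\to1$. If $d\to\infty$, the delta method shows that the first term of (A.7) is asymptotically normal with center $\mu_n$ and variance $d/(2kk_1)$. If $q\to\infty$, the second term is asymptotically normal, independent of the first, with variance $q\sin^2\theta_n/(\nu k_1)$. If $d$ or $q$ is bounded, the corresponding centered term is $O_p(1/k)=o_p(s_n)$, and its stated variance is $o(s_n^2)$. This is (P1).

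If $\lambda$ is bounded, take a subsequence on which $d$ is constant and $\sqrt k\beta_2\to\mathbf b$. Then $\sqrt k\Delta\to\mathbf g\sim N(0,\mathbf I_d)$, $\sqrt k\,\theta\to|\mathbf b+\mathbf g|$ and $kH=O_p(1)$. If $k^3/n^2$ is bounded too, then $q/\nu\to1$, and
$$kH\to\tfrac12(|\mathbf b|^2-|\mathbf g|^2)+|\mathbf b+\mathbf g|\,\eta$$
with an independent $\eta\sim N(0,1)$. This is (P2).

*Completion of both proofs.* Lemma 3 holds for every nonrandom sequence satisfying its bounds, and hence uniformly under those bounds. We have shown that the bounds hold with arbitrarily high probability. By (A.6),
$$\log(L_1/L_0)=H+\{v(\theta)/m\}^{1/2}Z_n+o_p(s_n), \tag{A.8}$$
where the conditional law of $Z_n$ given $(H,\theta)$ tends to $N(0,1)$ in probability. It suffices to consider three kinds of subsequence.

1. If $\lambda\to\infty$, then (P1) and (A.8) give (iii), and hence the formula in (ii).
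2. If $\lambda$ is bounded and $k^3/n^2\to\infty$, then $\mu_n=o(s_n)$ and $H=o_p(s_n)$, while $v(\theta)/m$ is of exact order $s_n^2$ in probability. Both $\mathbb P(L_1>L_0)$ and $\Phi(\mu_n/s_n)$ tend to $1/2$.
3. If $\lambda$ and $k^3/n^2$ are bounded, then $s_n\asymp1/k$ and $T_n$ is bounded. By (P2), along a further subsequence and for some $\varepsilon>0$, the events $\{kH>\varepsilon,Z_n>0\}$ and $\{kH<-\varepsilon,Z_n<0\}$ have probabilities bounded away from zero. By (A.8), $\mathbb P(L_1>L_0)$ stays away from 0 and 1.

The first two cases prove (ii). Subsequences of the third kind are excluded by either side of each equivalence in (i). So (i) follows from (ii) and (A.6). ∎

### A.4. Proof of Corollary 1

Here $k\asymp n$. Put $x=\tau^2-d/k$, so that $\mu_n=\frac12\log(1+xk/k_1)$. Along subsequences with $x\ge1$, both $T_n$ and (8) tend to $+\infty$. If $x<1$, then $\mu_n$ has the sign and order of $x$, and $\theta_n^2\asymp|x|+d/n$. Therefore
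$$|T_n|\asymp\min\big\{(|x|n^{2/3})^{3/4},\ |x|n^{3/4}d^{-1/4}\big\},$$
which proves the first assertion.

Now let $d=o(n^{1/3})$. If $n\tau^3$ tends to 0 or to $\infty$, both sides of (9) tend to $1/2$ or to 1, respectively. If it has a positive finite limit, then $\mu_n\sim\tau^2/2$, $\theta_n\sim\tau$ and, by (5), $s_n^2\sim\tau e^{\zeta^2/2}/(m\zeta^2)$. Part (ii) of the propositions gives (9). ∎

### A.5. Proof of Proposition 3

Write $t=t_n$, $R_0=\epsilon$ and $R_1=\epsilon+tB$. The fitted residuals of model $j$ are $R_{ji}-\mathbf x_i^T\Delta_j$, where $\Delta_j=O_p(n^{-1/2})$ and $\Delta_1$ is padded with zeros. The eighth moment gives $\max_i|\mathbf x_i|^2=o_p(n^{1/4})$. The leverage factors in (2) are thus $1+o_p(n^{-3/4})$ uniformly in $i$, and they change the lengths by $o_p(n^{-3/4})$.

Fix one of the levels $\alpha_\pm$, and let $\xi_j$ be the corresponding quantile of $R_j$. A Taylor expansion of $\mathbb EF(\xi_1-tB)=F(\xi_0)$ gives
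$$\xi_1=\xi_0+t\,\mathbb EB-\tfrac12t^2\operatorname{var}(B)\,f'(\xi_0)/f(\xi_0)+o(t^2). \tag{A.9}$$

Consider the functions
$$\mathbf 1(R_j-\mathbf x^T\Delta\le\xi_j+s)-\mathbf 1(R_j\le\xi_j),\qquad|s|,|\Delta|\le K/\sqrt n.$$
They form a VC-subgraph class of bounded index. It has the envelope $\mathbf 1\{|R_j-\xi_j|\le K(1+|\mathbf x|)/\sqrt n\}$, whose mean is $O(n^{-1/2})$. For such a class, $\mathbb E\sup_g|S(g)|$ is at most $C\sqrt m$ times the $L^2$ norm of the envelope [15, Theorems 2.6.7 and 2.14.1], which here is $O(n^{1/4})$. The means of the functions are, uniformly,
$$f(\xi_0)(s+\mathbb E\mathbf x^T\Delta)+O(t/\sqrt n+1/n).$$
By monotonicity in $s$, the relevant order statistic of the fitted residuals is
$$\xi_j-(\mathbb E\mathbf x)^T\Delta_j-\frac{S(\mathbf 1(R_j\le\xi_j))}{mf(\xi_0)}+O_p(n^{-3/4}+t/\sqrt n).$$
The term in $\Delta_j$ is the same at both endpoints, so it cancels from the length. The remainder is $o_p(\sqrt{t/n})$.

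By (A.9), the variable $\mathbf 1(R_0\le\xi_0)-\mathbf 1(R_1\le\xi_1)$ has mean zero and variance $tf(\xi_0)\mathbb E|B-\mathbb EB|+o(t)$. The variables for the two endpoints are both nonzero with probability $O(t^2)$. Since $mt\to\infty$, Lyapunov's theorem gives
$$L_1-L_0=\frac{t^2}2\operatorname{var}(B)\Big\{\frac{f'(a)}{f(a)}-\frac{f'(b)}{f(b)}\Big\}+o(t^2)+\Big[\frac tm\,\mathbb E|B-\mathbb EB|\Big\{\frac1{f(a)}+\frac1{f(b)}\Big\}\Big]^{1/2}Z_n,$$
with $Z_n\to N(0,1)$. The proposition follows. ∎

### A.6. Proof of Proposition 4

The estimation errors $\Delta_j$ tend to zero, and the leverage factors tend to one uniformly. The empirical laws of the residuals therefore converge to the laws of $\epsilon$ and $\epsilon+B$. Under (A2), both limits have continuous distribution functions and unique quantiles. Hence $L_0\to b-a$ and $L_1\to b'-a'$ in probability, where $a',b'$ are the $\alpha_-$- and $\alpha_+$-quantiles of $\epsilon+B$.

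Put $\xi=a'-a-B$. Then $\mathbb EF(a+\xi)=F(a)$, and so
$$f(b)\,\mathbb E\Psi(\xi)=\alpha_+-\mathbb P(\epsilon+B\le a'+b-a).$$
Thus $(b'-a')-(b-a)$ has the sign of $\mathbb E\Psi(\xi)$. This proves the sufficiency in (i). It also proves (ii), since $\xi$ is not constant.

Now suppose $\Psi(t_0)<0$. For small $\delta>0$, the equation
$$\delta F(a+t_0)+(1-\delta)F(a+s)=F(a)$$
has a solution $s=O(\delta)$, because $f(a)>0$. Let $\xi$ equal $t_0$ with probability $\delta$ and $s$ otherwise. Since $\Psi(0)=\Psi'(0)=0$, we have $\mathbb E\Psi(\xi)=\delta\Psi(t_0)+o(\delta)<0$ for small $\delta$.

Take $z=1$, $w=-\xi$ and $\beta_2=1$. Then $B=w-\mathbb Ew$ and $a'=a-\mathbb Ew$, so $a'-a-B=\xi$. The limit of $L_1-L_0$ is therefore negative. This proves (iii) and the necessity in (i). ∎
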